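# An Elementary Regret Analysis of Tsallis-Entropy Channel Access in Unknown Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ye and Wang proposed an online learning algorithm that assigns $M$ out of $K$ licensed channels to secondary users, and stated explicit regret bounds for adversarial and stochastic environments. Their analysis imports the stability and penalty lemmas of Zimmert and Seldin. We give a self-contained analysis of the same algorithm from elementary inequalities and one counting argument. It proves the adversarial bound for every $M$, and the stochastic bound for $M=1$ with a unique best channel, with no loss in the stated bounds. For $2\le M<K$ we show that the stochastic bound is false as stated, and we prove a logarithmic replacement when the best set of channels is unique.**

***Index Terms*—Cognitive radio, multi-armed bandit, regret analysis, Tsallis entropy.**

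## I. Introduction

In a centralized cognitive radio network, a cognitive base station (CBS) chooses in each slot which $M$ of $K$ licensed channels its secondary users (SUs) will sense. The channel states may follow a fixed law or be manipulated by an attacker. A good access rule should have regret of order $\log T$ over $T$ slots in the first case and $\sqrt T$ in the second, without knowing which case holds.

Ye and Wang [1] state both guarantees for a multiuser version of the Tsallis-INF algorithm [2]. Their proofs take the main estimates from [2], where these are obtained through convex conjugates and Taylor expansion. The stochastic proof also splits the horizon at a gap-dependent time. The simplest analysis of Tsallis-INF that we know [3] treats one user and a different estimator, with much larger constants, so it does not give the bounds of [1].

In this paper, we analyze the algorithm of [1] directly, without invoking any earlier regret lemma. The contributions are as follows.

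- For one SU, a new shift of the estimated losses yields a single inequality from which both bounds of [1] follow by Cauchy–Schwarz. As in [1], the stochastic bound requires a unique best channel. No Bregman divergence, Hessian, Taylor remainder or gap-dependent splitting time is needed.
- For several SUs, one swap inequality controls both the range and the variance of the estimates. This proves the adversarial bound of [1] for every $M$. It also closes a gap: [1, (15)] bounds the sum of the square roots of the channel selection probabilities by $\sqrt K$, although these probabilities add up to $M$.
- For $2\le M<K$, the stochastic bound of [1] cannot be proved, because it is false. We give a counterexample, and a corrected logarithmic bound for environments with a unique best set of channels.

Section II reviews earlier work. Sections III and IV recall the model and the algorithm. Section V contains the proofs, and Section VI concludes.

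## II. Related Work

The sampling rule goes back to Audibert and Bubeck [4], and its description by Tsallis entropy to [5]. The reduced-variance estimator is from [6]. For $M=1$, Zimmert and Seldin [2] obtain the leading terms $2\sqrt{KT}$ and $\sum_k\log(T)/\Delta_k$, where $\Delta_k$ are the gaps, and Masoudian and Seldin [7] refine the second. Both analyses carry an extra term that is linear in the selection probabilities. Our shift removes it. Lee and Orabona [3] replace conjugates by a local-norm lemma, proved with Bregman divergences and Taylor's theorem. For importance-weighted estimates they obtain $32\sqrt{(K-1)T}$ and $256\sum_k(1+\log T)/\Delta_k$.

Several ingredients below are known. The split into stability and penalty is standard [8], and we treat the penalty as in [3]. Shifting the losses and bounding the regret in terms of itself come from [2], [9]. The rational stability bound in Lemma 1(b) appears, for example, in [10, Lemma 7], where it is credited to [2]. The use of Jensen's inequality in Proposition 1 parallels an observation of Riou and Honda [11] for two arms. To our knowledge, the particular shifts in Lemmas 2 and 3 and the use of the swap inequality are new.

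For several users, Zimmert, Luo and Wei [12] regularize the channel probabilities instead of the action probabilities. Their algorithm is different, and its bounds avoid the dependence on the number of actions that appears here.

## III. System Model and Problem Formulation

### A. System Model

We assume $1\le M<K$, since the regret is zero for $M=K$. An action is a set of $M$ channels. The set of actions is $\mathcal A$, and $S=|\mathcal A|=\binom KM$.

In slot $t$, channel $k$ has a loss $l_t(k)\in[0,1]$. In [1] this loss is $0$ if the channel is idle and not attacked, and $1$ otherwise. The CBS draws $a_t\in\mathcal A$ and observes $l_t(k)$ for $k\in a_t$. We write $l_{t,A}=\sum_{k\in A}l_t(k)$.

### B. Environment Regime

*1) Adversarial Regime:* The losses are arbitrary, provided that $l_t$ and $a_t$ are independent given the past. This covers all environments in [1].

*2) Stochastic Regime:* In addition, the mean of $1-l_t(k)$ given the past is $\mu_k+\nu_t$, where $\nu_t$ is common to all channels. This covers the stochastic and periodically stochastic regimes of [1]. We assume that the set of $M$ channels with the largest $\mu_k$ is unique.

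### C. Problem Formulation

Let $a^\star$ minimize $\mathbb E\sum_{t\le T}l_{t,A}$ over $A\in\mathcal A$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(l_{t,a_t}-l_{t,a^\star}\big).\tag{1}$$
Let $p_{t,A}$ be the probability of $a_t=A$ given the past, and let $q_{t,k}=\sum_{A\ni k}p_{t,A}$.

In the stochastic regime, define the gaps of a channel $k\notin a^\star$ and of an action $A\ne a^\star$ by
$$\Gamma_k=\min_{j\in a^\star}\mu_j-\mu_k,\qquad \Gamma_A=\sum_{j\in a^\star}\mu_j-\sum_{k\in A}\mu_k .$$
Put $H=\sum_{k\notin a^\star}1/\Gamma_k$ and $H_{\mathcal A}=\sum_{A\ne a^\star}1/\Gamma_A$. Since $\Gamma_A\ge\sum_{k\in A\setminus a^\star}\Gamma_k$,
$$R(T)=\sum_{t=1}^T\sum_{A\ne a^\star}\Gamma_A\,\mathbb E p_{t,A}\ \ge\ \sum_{t=1}^T\sum_{k\notin a^\star}\Gamma_k\,\mathbb E q_{t,k}.\tag{2}$$

## IV. Channel Access Algorithm

We study Algorithm 2 of [1], with Tsallis power $1/2$ and learning rate $\eta_t=4/\sqrt t$. It keeps the cumulative estimates $\hat L_{t,A}=\sum_{n<t}\hat l_{n,A}$ and samples $a_t$ from
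$$p_{t,A}=\frac{4}{(\eta_ty_{t,A})^{2}}=\frac{t}{4y_{t,A}^2},\qquad y_{t,A}=\hat L_{t,A}-x_t.\tag{3}$$
Here $x_t<\min_A\hat L_{t,A}$ is the unique number for which the probabilities sum to one. The estimates are $\hat l_{t,A}=\sum_{k\in A}\hat l_t(k)$, where
$$\hat l_t(k)=\frac{\mathbb 1(k\in a_t)\,(l_t(k)-b_k)}{q_{t,k}}+b_k,\qquad b_k=\tfrac12\mathbb 1(q_{t,k}\ge 16/t).\tag{4}$$
They are unbiased.

Let $B=6MK+8SM^3$. Theorem 1 of [1] states that, in the adversarial regime,
$$R(T)\le(M\sqrt K+\sqrt S)\sqrt T+B\log T+16M.\tag{5}$$
Theorem 2 of [1] states that, in the stochastic regime,
$$R(T)\le\sum_{k\ne k^\star}\frac{\alpha^2}{\Delta_k}\Big(\frac{\log T}{4}+\frac{\beta}{4-2\beta}\Big)+2B\log T+\frac M{\Delta_{\min}}+\frac32\sqrt S+32M.\tag{6}$$
Here $k^\star$ is the best channel, $\Delta_k=\mu_{k^\star}-\mu_k$, $\Delta_{\min}=\min_{k\neq k^\star}\Delta_k$, $\alpha=M+\sqrt{S/(KM)}$ and $\beta=2M-\sqrt{S/(KM)}$. For $M=1$ we have $B=14K$ and $\Delta_k=\Gamma_k$.

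## V. Regret Analysis

Let $\mathbb E_t$ be the expectation over $a_t$, given the past and $l_t$. Within a fixed slot we drop the index $t$ from $p$, $q$ and $y$. Put $\delta_t=\sqrt t-\sqrt{t-1}\ge 1/(2\sqrt t)$. Define the potential and the *stability* by
$$\Phi_t(L)=\max_{w}\Big\{\sqrt t\Big(\sum_A\sqrt{w_A}-1\Big)-\langle w,L\rangle\Big\},$$
$$\sigma_t=\mathbb E_t\big[\langle p_t,\hat l_t\rangle+\Phi_t(\hat L_{t+1})-\Phi_t(\hat L_t)\big],$$
where $w$ ranges over distributions on $\mathcal A$.

***Lemma 1:*** (a) For every $T\ge1$,
$$R(T)+\mathbb E\big[\hat L_{T+1,a^\star}-\min_A\hat L_{T+1,A}\big]\le\sum_{t=1}^T\mathbb E\Big[\sigma_t+\delta_t\Big(\sum_A\sqrt{p_{t,A}}-1\Big)\Big].\tag{7}$$

(b) Let $c$ be a real shift, which may depend on $a_t$, and let $h_A=\hat l_{t,A}-c$. If $y_A+h_A>0$ for all $A$ and all $a_t$, then
$$\sigma_t\le\sum_A\tau_A,\qquad \tau_A=\mathbb E_t\frac{p_Ah_A^2}{y_A+h_A}.\tag{8}$$

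(c) We have $\sigma_1\le M$, and $\sigma_t\le(K+M)/2$ for all $t$.

*Proof:* For $z<\min_AL_A$, the AM–GM inequality gives $\sqrt{tw_A}\le w_A(L_A-z)+t/(4(L_A-z))$. Hence
$$\Phi_t(L)\le-\sqrt t-z+\sum_A\frac{t}{4(L_A-z)}.\tag{9}$$
By (3), equality holds for $L=\hat L_t$ and $z=x_t$, and the maximum is then attained at $w=p_t$.

(a) Using $p_t$ as a candidate in $\Phi_{t-1}$ gives $\Phi_t(\hat L_t)-\Phi_{t-1}(\hat L_t)\le\delta_t(\sum_A\sqrt{p_A}-1)$. The potentials now telescope, with $\Phi_0(0)=0$. So the right side of (7) is at least $\mathbb E[\sum_t\langle p_t,\hat l_t\rangle+\Phi_T(\hat L_{T+1})]$. A point mass shows $\Phi_T(L)\ge-\min_AL_A$, and unbiasedness gives (7).

(b) Apply (9) with $L=\hat L_{t+1}$ and $z=x_t+c$. Since $t/4=p_Ay_A^2$, the expression inside $\sigma_t$ is at most
$$\sum_Ap_A\Big(h_A+\frac{y_A^2}{y_A+h_A}-y_A\Big)=\sum_A\frac{p_Ah_A^2}{y_A+h_A}.$$

(c) We have $\mathbb E_t\langle p_t,\hat l_t\rangle\le M$. The potential increases by at most $\sum_k\max\{0,-\hat l_t(k)\}$. By (4), this sum vanishes for $t=1$, and its mean is always at most $\sum_k(1-q_k)/2=(K-M)/2$. ∎

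We record two facts for use with (8). First, put $X_k=\hat l_t(k)-\frac12$ and
$$G_k=\begin{cases}\mathbb 1(k\in a_t)/q_k,& b_k=\frac12,\\[2pt] \max\{1,\ \mathbb 1(k\in a_t)/q_k-\frac12\},& b_k=0.\end{cases}$$
Then $|X_k|\le G_k/2$ in the first case, and $-\frac12\le X_k\le G_k$ in the second. The second moment of $G_k$ is $1/q_k$ or $\max\{1,\,1/q_k-3q_k/4\}$, respectively, so
$$\mathbb E_tG_k^2\le 1/q_k.\tag{10}$$

Second, suppose that
$$h_A\ge-\tfrac34y_A,\qquad |h_A|\le\frac M{2p_A},\qquad \mathbb E_th_A^2\le\frac{M^2}{2p_A}.\tag{11}$$
Then $1/(y_A+h_A)\le 1/y_A+4|h_A|/y_A^2\le 2\sqrt{p_A/t}+8M/t$, and therefore
$$\tau_A\le\frac2{\sqrt t}\,p_A^{3/2}\,\mathbb E_th_A^2+\frac{4M^3}t.\tag{12}$$

Call an action *frequent* if $p_A\ge16/t$, and *rare* otherwise. A rare action has $y_A>t/8$. It remains to choose the shift.

***Lemma 2:*** Let $M=1$ and $u=\max_k\sqrt{p_k}$. Then
$$\sigma_t\le\delta_t\Big(\sum_k\sqrt{p_k}+1-2u\Big)+\frac{14K}t.$$

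*Proof:* The bracket is nonnegative. For $t\le18$, Lemma 1(c) gives $\sigma_t\le3K/4\le14K/t$. For $t\ge19$, let $I$ be the selected channel and choose
$$c=\tfrac12+\lambda_I\big(l_t(I)-\tfrac12\big),\qquad\lambda_k=\sqrt{p_k}/u\in[0,1].$$

Let $k$ be rare. Since $l_t(I)/2\le c\le1$, we have $-1\le h_k\le G_k$. Thus $y_k+h_k\ge t/8-1\ge t/14$, and (10) gives $\tau_k\le14/t$.

Let $k$ be frequent. Then $h_k=(l_t(I)-\frac12)(\mathbb 1(I=k)/p_k-\lambda_I)$, so $|h_k|\le1/(2p_k)\le y_k/4$. With $s=(\sum_jp_j^2)^{1/2}\in[u^2,u]$,
$$4\,\mathbb E_th_k^2\le\mathbb E_t\Big(\frac{\mathbb 1(I=k)}{p_k}-\lambda_I\Big)^2=\frac1{p_k}-2\lambda_k+\frac{s^2}{u^2}\le\frac2{p_k}.$$
So (11) holds and (12) applies. The expression $1/p_k-2\lambda_k+s^2/u^2$ is a mean square for rare $k$ as well, so we may sum it over all $k$. This gives
$$\sigma_t\le\frac1{2\sqrt t}\Big(\sum_k\sqrt{p_k}-\frac{s^2}{u^2}\Big(2u-\sum_kp_k^{3/2}\Big)\Big)+\frac{14K}t.$$
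By Cauchy–Schwarz, $\sum_kp_k^{3/2}\le s$. Since $s^2(2u-s)$ increases in $s$ on $[0,u]$, the subtracted term is at least
$$u^3(2-u)=2u-1+(1-u)^3(1+u)\ge2u-1.\qquad∎$$

The next lemma is needed only for several SUs.

***Lemma 3:*** Let $M\ge2$ and $W_t=\min\{\sqrt K,\ 2\sum_{k\notin a^\star}\sqrt{q_k}\}$. Then
$$\sigma_t\le\delta_tMW_t+\frac{8SM^3}t.$$

*Proof:* Since $SM=K\binom{K-1}{M-1}\ge K(K-1)$, the bound $\sigma_t\le K$ settles the case $t\le8M^2(K-1)$. Assume $t>8M^2(K-1)$.

*Swapping channels.* Number the channels in nondecreasing order of their cumulative estimated losses. By (3), replacing a channel of an action by a lower-numbered one cannot decrease its probability. Hence $q_k$ and $P_k=\sum_{A\ni k}p_A^{3/2}$ are nonincreasing in $k$.

Let $C=\{1,\dots,M-1\}$. For an action $A$, put $r=|C\setminus A|$, so that $|A\setminus C|=r+1$. Keep the channel $\max A$, and swap one of the other $r$ channels of $A\setminus C$ for a channel of $C\setminus A$. This produces $r^2$ further actions that contain $\max A$ and are at least as likely as $A$. Therefore
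$$q_k\ge(1+r^2)\,p_A\qquad\text{for all }k\le\max A.\tag{13}$$
This covers all $k\in A$ and all $k\le M$. Also, every action meets $\{M,\dots,K\}$. So for $k\le M$ we have $q_k\ge q_M\ge1/(K-1)>8M^2/t$, and in particular $b_k=\frac12$.

*Choosing the shift.* Let $P_k'=\sum_{A\not\ni k}p_A^{3/2}$ and $D=\{k\le M:P_k>P_k'\}$. The set $D$ is an initial segment. Take $c=M/2+\sum_{k\in D}X_k$, so that
$$h_A=\sum_{k\in A\setminus D}X_k-\sum_{k\in D\setminus A}X_k.$$
The negative part of the $k$-th summand, divided by $y_A$, is at most $\sqrt{p_A/q_k}\big/\sqrt{tq_k}$ if $b_k=\frac12$, and at most $\sqrt{p_A/t}$ if $b_k=0$. By (13), this is at most $1/(\sqrt8M)$ for $k\le M$. It is at most $1/(4\sqrt{1+r^2})$ for each of the remaining summands, of which there are at most $r+1$. Hence
$$-\frac{h_A}{y_A}\le\frac1{\sqrt8}+\frac{r+1}{4\sqrt{1+r^2}}\le\frac1{\sqrt2}<\frac34.\tag{14}$$

*Bounding $\tau_A$.* The symmetric difference $A\triangle D$ has at most $2M$ elements. If $r=0$ it has at most $M$, because then either $D\subseteq C\subset A$, or $D=C\cup\{M\}$ and $|A\triangle D|\le2$. Put $G=\sum_{k\in A\triangle D}G_k$. Then $-G/2\le h_A\le G$, and Cauchy–Schwarz, (10) and (13) give
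$$p_A\,\mathbb E_tG^2\le\frac{|A\triangle D|^2}{1+r^2}\le2M^2.$$

Let $A$ be rare. By (14), $h_A^2/(y_A+h_A)\le G^2/y_A$ for either sign of $h_A$. So $\tau_A\le16M^2/t\le8M^3/t$.

Let $A$ be frequent. By (13), $b_k=\frac12$ for all $k\in A\triangle D$. Thus $|h_A|\le G/2$, and only the summands with $k\in a_t$, at most $M$ in number, are nonzero. It follows that (11) holds and that $\mathbb E_th_A^2\le\frac M4\sum_{k\in A\triangle D}1/q_k$. Applying (12) and summing over all actions gives
$$\sigma_t\le\frac M{2\sqrt t}\sum_kv_k+\frac{8SM^3}t,\qquad v_k=\begin{cases}\min\{P_k,P_k'\}/q_k,&k\le M,\\ P_k/q_k,&k>M.\end{cases}$$

*Showing $\sum_kv_k\le W_t$.* For $k\ge M$, the action $C\cup\{k\}$ is a most likely action containing $k$, so $v_k^2\le p_{C\cup\{k\}}$. For $k\in C$, the bound $P_k\le q_k^{3/2}$ gives $v_k^2\le P_kP_k'/q_k^2\le P_k'/\sqrt{q_k}$. By (13) and $r\le\sqrt{1+r^2}$,
$$\sum_kv_k^2\le\sum_{A\supset C}p_A+\sum_{A\not\supset C}p_A\sum_{k\in C\setminus A}\sqrt{p_A/q_k}\le1.$$
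Hence $\sum_kv_k\le\sqrt K$.

Next, each action omits as many channels $k\le M$ as it contains channels $k>M$. Since $q_k$ is nonincreasing, $\sum_{k\le M}P_k'/q_k\le\sum_{k>M}P_k/q_k$. Therefore
$$\sum_kv_k\le2\sum_{k>M}\sqrt{q_k}\le2\sum_{k\notin a^\star}\sqrt{q_k}.\qquad∎$$

We now insert these lemmas into (7), using $\sigma_1\le M$ for the first slot. The left side of (7), and hence $R(T)$, is at most
$$\sqrt S+M-1+B\log T+\sum_{t=2}^T\delta_t\,\mathbb EZ_t,\tag{15}$$
where
$$Z_t=\begin{cases}2\sum_{k\notin a^\star}\sqrt{p_{t,k}},&M=1,\\[2pt] \sum_A\sqrt{p_{t,A}}-1+MW_t,&M\ge2.\end{cases}$$
For $M=1$ we used $\sum_k\sqrt{p_k}-u\le\sum_{k\notin a^\star}\sqrt{p_k}$. Both theorems follow from (15).

### A. Adversarial Regime

***Theorem 1:*** For $1\le M<K$ and $T\ge1$, the algorithm (3)–(4) satisfies, in the adversarial regime,
$$R(T)\le(M\sqrt K+\sqrt S)\sqrt T+(6MK+8SM^3)\log T.$$
For $M=1$ it satisfies $R(T)\le2\sqrt{(K-1)T}+14K\log T$.

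This is (5) without the term $16M$.

*Proof:* Let $\zeta=2\sqrt{K-1}$ if $M=1$, and $\zeta=M\sqrt K+\sqrt S$ otherwise. By Cauchy–Schwarz, $Z_t\le\zeta$. Also $\sqrt S+M-1\le\zeta$ and $\sum_{t=2}^T\delta_t=\sqrt T-1$. So (15) is at most $\zeta\sqrt T+B\log T$. ∎

### B. Stochastic Regime

***Theorem 2:*** Consider the stochastic regime with a unique best action, and let $T\ge1$. For $M=1$, the algorithm (3)–(4) satisfies
$$R(T)\le\sum_{k\ne k^\star}\frac{\log T}{\Delta_k}+28K\log T+2\sqrt K.\tag{16}$$
For $2\le M<K$, it satisfies
$$R(T)\le\Big(M\sqrt H+\tfrac12\sqrt{H_{\mathcal A}}\Big)^2\log T+2B\log T+2(\sqrt S+M-1).\tag{17}$$

For $M=1$, the right side of (6) equals $H\log T+28K\log T+2H+1/\Delta_{\min}+\frac32\sqrt K+32$. Since $H\ge K-1$, the bound (16) implies (6).

*Proof:* We have $\delta_t^2=\big(\int_{t-1}^t\frac{dx}{2\sqrt x}\big)^2\le\int_{t-1}^t\frac{dx}{4x}$, so $\sum_{t=2}^T\delta_t^2\le\frac14\log T$. By Cauchy–Schwarz and (2),
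$$\sum_{t=2}^T\delta_t\sum_{k\notin a^\star}\mathbb E\sqrt{q_{t,k}}\le\tfrac12\sqrt{H\,R(T)\log T},$$
$$\sum_{t=2}^T\delta_t\sum_{A\ne a^\star}\mathbb E\sqrt{p_{t,A}}\le\tfrac12\sqrt{H_{\mathcal A}\,R(T)\log T}.$$
Let $\rho=\sqrt H$ if $M=1$, and $\rho=M\sqrt H+\frac12\sqrt{H_{\mathcal A}}$ otherwise. Since $\sqrt{p_{t,a^\star}}\le1$, the last term of (15) is at most
$$\rho\sqrt{R(T)\log T}\le\tfrac12R(T)+\tfrac12\rho^2\log T.$$
Rearranging gives (16) and (17). ∎

Finally, we show that (6) has to be changed when $M\ge2$.

***Proposition 1:*** In the stochastic regime with a unique best action, the algorithm (3)–(4) satisfies $\liminf_{T\to\infty}R(T)/\log T\ge H_{\mathcal A}/4$. Consequently, for every $2\le M<K$ for which (6) is defined, there are i.i.d. Bernoulli channels on which (6) fails for all large $T$.

*Proof:* The proof of Theorem 1 bounds the whole left side of (7), and here $R(T)\ge0$. So $\mathbb E[\hat L_{t,a^\star}-\min_A\hat L_{t,A}]=O(\sqrt t)$. Some action has probability at least $1/S$, so $\min_Ay_{t,A}\le\sqrt{St}/2$. Together these give $\mathbb Ey_{t,a^\star}=O(\sqrt t)$.

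By unbiasedness, $\mathbb Ey_{t,A}=(t-1)\Gamma_A+O(\sqrt t)$ for $A\ne a^\star$. Jensen's inequality and (3) then yield
$$\mathbb Ep_{t,A}\ge\frac t{4(\mathbb Ey_{t,A})^2}=\frac{1+o(1)}{4\Gamma_A^2\,t}.$$
Substituting into (2) proves the first claim.

Now take $\mu_1=\frac34$, $\mu_2=\dots=\mu_M=\frac12$, and $\mu_k=\frac12-\varepsilon$ for $k>M$. Then $H_{\mathcal A}\ge1/\varepsilon$. On the other hand, $\Delta_k\ge\frac14$ for all $k\ne k^\star$, so the coefficient of $\log T$ in (6) is at most $(K-1)\alpha^2+2B$. For small $\varepsilon$ this is less than $1/(4\varepsilon)$. ∎

Reading the sum in (6) over $k\notin a^\star$, with the gaps $\Gamma_k$, does not repair it. Take $K=20$ and $M=10$, with ten means equal to $\frac12$ and ten equal to $\frac12-\varepsilon$. Then $\alpha^2H<16400/\varepsilon$, whereas $H_{\mathcal A}\ge(S-1)/(10\varepsilon)>18400/\varepsilon$. For small $\varepsilon$, this reading also contradicts Proposition 1.

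## VI. Conclusion

We analyzed the channel access algorithm of Ye and Wang by applying AM–GM to its potential and choosing a suitable loss shift, with one swap inequality added for several users. The argument gives their adversarial bound for every $M$, and their stochastic bound for one user with a unique best channel. For $2\le M<K$ their stochastic bound is false. When the best action is unique, the regret is still logarithmic, and its coefficient is at least a quarter of the sum of the inverse gaps of all suboptimal actions.
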